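# Sharp error bounds for penetration-free conditions on a non-matching contact interface

Claude

*Autonomous unpublished manuscript*

*MSC:* 65N30, 65N15, 74M15, 11J70

*Keywords:* Coercive variational inequalities; Non-matching grids; Mortar conditions; Two-pass contact conditions; Diophantine approximation

### Abstract

Mortar non-penetration conditions allow the discrete bodies to overlap slightly. We determine the cost of excluding such overlaps. A coercive two-membrane problem is discretized by bilinear elements on uniform grids of comparable size $h$, with $n_1$ and $n_2$ intervals on the contact interface. Among all homogeneous linear inequalities on the interface values that rule out penetration, we find the smallest worst-case energy error, up to constant factors. It is attained by the two-pass node-to-segment conditions and is governed by the rational approximations of $n_2/n_1$. For square integrable loads, it is of order $h$ if and only if the reduced denominator of $n_2/n_1$ stays bounded. It is of order $h^{4/5}$ for $n_2=n_1+1$, and $h^{6/7}$ for most pairs of grids. For smooth solutions in full contact, the interface slope can converge with order exactly $3/4$. We also prove upper bounds for elements of any degree and for frictionless linear elasticity with a flat convex interface, on independent shape regular meshes in two and three dimensions.

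## 1. Introduction

Bodies in contact are usually meshed independently, and the non-penetration condition is then imposed in a weak form. Conditions of mortar type were analyzed in [2] and compared with one-sided node-to-segment conditions in [3]. For the biorthogonal mortars of [4], optimal error estimates were obtained in [5] under an assumption on the contact set. Drouet and Hild removed such assumptions for the Signorini problem [6], and for locally averaged conditions on non-matching meshes [7].

Dostál, Horák and Stefanica [1] combined biorthogonal mortar conditions with a FETI–DP algorithm. Their conditions have the form $B_Iv\le0$, where $B_I$ acts on the nodal values on the contact interface. They observed that the computed bodies may penetrate each other when the nonmortar mesh is coarse, and that additional conditions bring little benefit when it is fine. This suggests a question: can $B_I$ be chosen so that penetration never occurs and no accuracy is lost?

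The obvious candidate is to test the nodes of each body against the other body. These two-pass conditions are known to overconstrain the problem and to cause surface locking; see, e.g., [8,9]. Indeed, if two grids share no interior node, the discrete bodies can be in full contact only along a straight line. Methods that exclude all intersections are nevertheless in wide use, and their convergence has been studied experimentally [10]. We know of no earlier sharp convergence rate for exact non-penetration on non-matching meshes.

In this paper, we answer the question for the model problem of [1], with bilinear elements on uniform grids of comparable size $h$. If there are $n_1$ and $n_2$ intervals on the interface and the load is square integrable, the best worst-case energy error without penetration is of order $1/\omega$, where

$$\omega=\min\left\{|bn_2-b'n_1|+b^{2/5}n_1^{4/5}:\ b,b'\in\mathbb Z,\ b\ge0,\ bn_2\ne b'n_1\right\}.$$

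Thus locking is real but only partial. The two-pass conditions converge at least like $h^{4/5}$, and no other penetration-free $B_I$ has a better order. Unless the mesh ratio has a bounded denominator, first order accuracy for these loads requires penetration. The reason is that a kink of one body opens a gap proportional to its distance from the nearest node of the other body. The interface can therefore bend cheaply only where the two grids almost coincide.

We note that several of our tools are classical. The comparison argument goes back to Falk [11], and one-sided approximation to Mosco and Strang [12]. The idea of using complementarity in local $L^1$ and $L^2$ estimates is due to Drouet and Hild [6].

Section 2 describes the model problem and Section 3 its discretizations. Matching upper and lower bounds for solutions in $H^s$, $3/2<s\le5/2$, are proved in Section 4 and evaluated in Section 5. Section 6 treats smooth solutions. Section 7 extends the upper bound for the least favorable grids to unstructured meshes, higher degrees and linear elasticity.

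## 2. Model problem

Let $\Omega^1=(0,1)^2$ and $\Omega^2=(1,2)\times(0,1)$, with coordinates $(x,y)$. The membranes are fixed at $x=0$ and $x=2$, and their horizontal edges are free. We identify the interface $\Gamma_c=\{1\}\times(0,1)$ with $(0,1)$. Let $V$ consist of the pairs $v=(v^1,v^2)\in H^1(\Omega^1)\times H^1(\Omega^2)$ that vanish on the fixed edges. For $f\in L^2$, set

$$a(u,v)=\sum_{i}\int_{\Omega^i}\nabla u^i\cdot\nabla v^i,\qquad \ell(v)=\sum_i\int_{\Omega^i}fv^i,\qquad g(v)=(v^2-v^1)|_{\Gamma_c},$$

and $\|v\|_a^2=a(v,v)$. The contact problem is

$$\min\ J(v)=\tfrac12a(v,v)-\ell(v)\quad\text{subject to}\quad v\in\mathcal K=\{v\in V:\ g(v)\ge0\}.\tag{1}$$

Throughout, $3/2<s\le5/2$ and $\nu=s-3/2$. We denote by $\mathcal U_s$ the set of solutions $u$ of (1), for loads in $L^2$, whose norm in $H^s(\Omega^1)\times H^s(\Omega^2)$ is at most one. Even reflection in the horizontal edges and difference quotients in $y$ show that the $H^2$ norm of a solution is equivalent to $\|f\|_{L^2}$. Hence $\mathcal U_2$ corresponds, up to constants, to the unit ball of square integrable loads.

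We write $\|\cdot\|_{t,T}$ and $|\cdot|_{t,T}$ for the norm and seminorm of $H^t(T)$, and omit $T=\Gamma_c$. Integrals with no indicated domain are over $\Gamma_c$. For $u\in\mathcal U_s$, the traces $w^i=u^i|_{\Gamma_c}$ are bounded in $H^{1+\nu}$, and the contact pressure $\lambda=-\partial_xu^1=-\partial_xu^2$ is bounded in $H^\nu$. A function $u\in\mathcal K$ with this regularity solves (1) if and only if

$$a(u,v)-\ell(v)=\int\lambda g(v)\quad\forall v\in V,\qquad\lambda\ge0,\qquad\lambda g(u)=0.\tag{2}$$

It follows that

$$J(v)-J(u)=\tfrac12\|u-v\|_a^2+\int\lambda g(v)\qquad\forall v\in V.\tag{3}$$

We need two local estimates. Let $T\subset\Gamma_c$ be an interval of length comparable to $L$, and let a bar denote the mean over $T$. The first estimate is Poincaré's inequality,

$$\|\phi-\bar\phi\|_{0,T}\le CL^\nu|\phi|_{\nu,T}.\tag{4}$$

For the second, let $g=g(u)$. Since $\nabla g=0$ almost everywhere on $\{g=0\}$, we have $\lambda\nabla g=0$. Therefore, for almost all $y,z\in T$,

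$$\lambda(y)|\nabla g(z)|\le|\lambda(y)-\lambda(z)|\,|\nabla g(y)-\nabla g(z)|.$$

Integrating over $T\times T$ and using the Cauchy–Schwarz inequality and (4), we obtain

$$\|\lambda\|_{L^1(T)}\|\nabla g\|_{L^1(T)}\le C|T|L^{2\nu}|\lambda|_{\nu,T}|\nabla g|_{\nu,T}.\tag{5}$$

## 3. Penetration-free discretizations

Each $\Omega^i$ carries a uniform rectangular grid with $n_i\ge2$ intervals on $\Gamma_c$. We put

$$n=n_1,\qquad h=1/n_1,\qquad h_2=1/n_2,\qquad\alpha=n_2/n_1,$$

and assume that all cell sides lie between $h/\rho$ and $\rho h$, for a fixed $\rho\ge1$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $s$ and $\rho$.

Let $V_h\subset V$ be the $Q_1$ space, with nodal interpolant $I_h$. On $\Gamma_c$, the grid of $\Omega^i$ has the node set $X_i$, the trace space $S_i$ and the interpolant $I_i$. The nodes of $X_1$ are $y_j=j/n$. If $\langle t\rangle$ denotes the distance from $t$ to the nearest integer, then

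$$\operatorname{dist}(y_j,X_2)=h_2\langle j\alpha\rangle.$$

Let $B_I$ be any matrix, with any number of rows, that acts only on the nodal values on $\overline\Gamma_c$. The discrete solution $u_h$ solves

$$\min\ J(v)\quad\text{subject to}\quad v\in\mathcal K_h=\{v\in V_h:\ B_Iv\le0\}.\tag{6}$$

The mortar discretization of [1] has this form, since its auxiliary domain decomposition does not change $u_h$. By (3),

$$\tfrac12\|u-u_h\|_a^2+\int\lambda g(u_h)\le\tfrac12\|u-v\|_a^2+\int\lambda g(v)\qquad\forall v\in\mathcal K_h.\tag{7}$$

Both $u$ and $u_h$ are positively homogeneous in $f$.

We call $B_I$ *penetration-free* if $\mathcal K_h\subset\mathcal K$. The *two-pass conditions* require $g(v)\ge0$ at every point of $X_1\cup X_2$. Since $g(v)$ is linear between these points, they give $\mathcal K_h=\mathcal K\cap V_h$.

**Lemma 1.** *Let $u\in V$ be piecewise in $H^s$, with traces $w^i$, and let $q^i\in S_i$. There is $v\in V_h$ with traces $q^i$ such that*

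$$\|u-v\|_a\le C\sum_i\left(h^{\min\{1,s-1\}}\|u^i\|_{s,\Omega^i}+\|q^i-w^i\|_{1/2}\right).$$

**Proof.** Extend $q^i-w^i$ boundedly to $e^i\in H^1(\Omega^i)$ vanishing on the fixed edge. Apply to $u^i+e^i$ the Scott–Zhang operator [13], chosen to preserve finite element traces on $\Gamma_c$ and on the fixed edge. The bound follows from its $H^1$ stability and approximation properties. $\square$

## 4. Bounds on the discretization error

The error will be expressed in terms of

$$\omega=\omega_s(n_1,n_2)=\min\left\{|bn_2-b'n_1|+(bn^2)^{2/(2s+1)}:\ b,b'\in\mathbb Z,\ b\ge0,\ bn_2\ne b'n_1\right\}.\tag{8}$$

Taking $b=0$ and $b'=1$ shows that $1\le\omega\le n$.

By Dirichlet's theorem [14], for every integer $k\ge1$ there are coprime integers $b,b'$ with $1\le b\le k$ and $|b\alpha-b'|<1/k$. We call them a *Dirichlet pair* for $k$. The first of the following two lemmas constructs penetration-free approximations, and the second limits what any approximation can do.

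**Lemma 2.** *Let $u\in\mathcal U_s$. Let $k$ be an integer such that $L=kh$ satisfies $4h_2\le L\le1/4$, and let $b,b'$ be a Dirichlet pair for $k$. There are $q^i\in S_i$ with $q^1\le q^2$ and*

$$\sum_i\|q^i-w^i\|_{1/2}\le CL^{s-1},\qquad\int\lambda(q^2-q^1)\le C\left(L^{2s-2}+\frac{h^2}{b}L^{s-5/2}\right).\tag{9}$$

*The last term can be omitted if $b\alpha=b'$.*

For $u\in V$, we write $\hat u(m)=\int u^1\cos(\pi my)\,dy$.

**Lemma 3.** *Let $v\in V_h$, and let $\kappa_j$ be the jump of the slope of $v^1|_{\Gamma_c}$ at $y_j$. Then*

$$\sum_{j=1}^{n-1}\langle j\alpha\rangle|\kappa_j|\le Cn^2\|g(v)\|_{L^1}.\tag{10}$$

*Moreover, let $b\ge0$, $b'$ and $m$ be integers with $r=|bn_2-b'n_1|\ge1$ and $m\ge4r$. If $u\in V$ satisfies $\hat u(m\pm2r)=0$, then*

$$m^{1/2}|\hat u(m)|\le C\left(\|u-v\|_a+bn^2m^{-3/2}\|g(v)\|_{L^1}\right).\tag{11}$$

The proofs are given after the main result.

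**Theorem 1.** *Let $3/2<s\le5/2$, and let the grids be as in Section 3.*

*(i) With the two-pass conditions, every $u\in\mathcal U_s$ satisfies*

$$\|u-u_h\|_a^2+\int\lambda g(u_h)\le C\left(h+\omega^{1-s}\right)^2.\tag{12}$$

*(ii) For every penetration-free $B_I$,*

$$\sup_{u\in\mathcal U_s}\|u-u_h\|_a\ge c\left(h+\omega^{1-s}\right).\tag{13}$$

**Proof.** (i) Let $k=\lceil4\rho n/\omega\rceil$ and $L=kh$. Then $L\ge4h_2$ and $L\approx1/\omega$. If $L>1/4$, then $\omega\le C$, and it suffices to take $v=0$ in (7).

Otherwise, let $b,b'$ be a Dirichlet pair for $k$. If $b\alpha\ne b'$, this pair competes in (8), and $|bn_2-b'n_1|<n/k\le\omega/4$. Hence $bn^2\ge(\omega/2)^{s+1/2}$, so that $h^2/b\le CL^{s+1/2}$. Whether or not $b\alpha=b'$, the integral in (9) is therefore at most $CL^{2s-2}$. We lift $q^1,q^2$ by Lemma 1 and insert the result in (7). Since $h^{\min\{1,s-1\}}\le h+\omega^{1-s}$, we obtain (12).

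(ii) Fix $\chi\in C_0^\infty(-1,1)$ equal to one near zero. For an integer $m\ge1$, define on both membranes

$$u_0=(1-x)(1-|1-x|),\qquad z_m=m^{1/2-s}\chi(m(x-1))\cos(\pi my).\tag{14}$$

By (2), both $u_0$ and $u=u_0+z_m$ solve (1) for suitable loads, with zero gap and $\lambda=1$. Their piecewise $H^s$ norms are bounded, and $\|z_m\|_a\le Cm^{1-s}$.

For $v\in V_h$, the derivative $\partial_xv$ is independent of $x$ in each cell, while $|\partial_x^2u_0|=2$. Thus $\|u_0-v\|_a\ge ch$, and the supremum in (13) is at least $ch$.

Now let $B_I$ be arbitrary, and suppose that $m\ge4\omega$ and $h\le m^{1-s}$. The traces of $I_hu_0$ vanish, so $I_hu_0\in\mathcal K_h$. For $u=u_0+z_m$, inequality (7) gives

$$\int g(u_h)\le\tfrac12\|u-I_hu_0\|_a^2\le Cm^{2-2s}.$$

With $g_-=\max\{-g,0\}$, we conclude that $\|g(u_h)\|_{L^1}\le Cm^{2-2s}+2\int g(u_h)_-$.

We apply (11) with the minimizing pair in (8). For this pair, $r\le\omega$ and $bn^2\le\omega^{s+1/2}$. Since $\hat u(m)=m^{1/2-s}/2$ and $\hat u(m\pm2r)=0$,

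$$m^{1-s}\le C\left(\|u-u_h\|_a+\Big(\frac\omega m\Big)^{s+1/2}m^{1-s}+\omega^{s+1/2}m^{-3/2}\int g(u_h)_-\right).$$

There is a constant $K\ge4$ such that the middle term can be absorbed when $m\ge K\omega$. Thus

$$m^{1-s}\le C\left(\|u-u_h\|_a+\omega^{s+1/2}m^{-3/2}\int g(u_h)_-\right)\quad\text{if }m\ge K\omega\text{ and }h\le m^{1-s}.\tag{15}$$

If $B_I$ is penetration-free, the last integral vanishes. Take $m=\lceil K\omega\rceil$. If $h\le m^{1-s}$, then (15) yields (13). Otherwise $\omega^{1-s}\le Ch$, and the lower bound $ch$ suffices. $\square$

**Proof of Lemma 2.** We first locate near coincidences of the grids. For $0\le l<b$, the numbers $lb'/b$ run through all multiples of $1/b$ modulo one, and $|l\alpha-lb'/b|<1/b$. Hence any $b$ consecutive indices include a $j$ with $\langle j\alpha\rangle\le3/(2b)$. If $b\alpha=b'$, they include a $j$ with $\langle j\alpha\rangle=0$.

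Choose such a node of $X_1$ in each interval $[(2l-1)L,2lL)$ with $l\ge1$ and $(2l+1)L\le1$, and add the endpoints. We obtain knots $0=t_0<\dots<t_M=1$ in $X_1$, with spacings between $L$ and $4L$. Their largest distance $\delta$ from $X_2$ satisfies $\delta\le h_2/2$ and $\delta\le Ch/b$, and $\delta=0$ if $b\alpha=b'$.

Let $P^i$ be the piecewise linear interpolant of $w^i$ at the knots. Then $P^1\in S_1$ and $P^1\le P^2$. By (4),

$$\|P^i-w^i\|_0+L\|(P^i-w^i)'\|_0\le CL^{1+\nu}.\tag{16}$$

Write $g=g(u)$. On each knot interval $T$, we have $|P^2-P^1-g|\le\|g'\|_{L^1(T)}$. Since $\lambda g=0$, summing (5) over these intervals gives

$$\int\lambda(P^2-P^1)\le CL^{1+2\nu}.\tag{17}$$

It remains to replace $P^2$ by a majorant in $S_2$. Let $\mu_l$ be the jump of its slope at $t_l$, $0<l<M$, and let $T_l=(t_{l-1},t_{l+1})$. This jump is the difference of two means of $(w^2)'$. Therefore $|\mu_l|\le CL^{\nu-1/2}|(w^2)'|_{\nu,T_l}$, and

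$$\sum_l\mu_l^2\le CL^{2\nu-1}.$$

On a cell of $X_2$ containing $t_l$, we have $|I_2P^2-P^2|\le\delta|\mu_l|$. Outside these cells, $I_2P^2=P^2$. Let $\chi_l\in S_2$ equal one at both ends of this cell and zero at all other nodes, and set

$$q^1=P^1,\qquad q^2=I_2P^2+\delta\sum_l|\mu_l|\chi_l.$$

Then $q^2-P^2=R=\sum_lR_l$. The functions $R_l$ are supported in non-overlapping subintervals of the $T_l$, of length at most $3h_2$, and satisfy

$$0\le R_l\le2\delta|\mu_l|,\qquad|R_l'|\le2|\mu_l|.$$

Consequently $q^1\le q^2$ and $\|R\|_0+L\|R'\|_0\le CL^{1+\nu}$. Together with (16) and the inequality $\|e\|_{1/2}^2\le C\|e\|_0\|e\|_1$, this proves the first bound in (9).

Finally, let $\bar\lambda_l$ be the mean of $\lambda$ over $T_l$, so that $\sum_l\bar\lambda_l^2\le C/L$. By (4),

$$\int\lambda R\le\sum_l\|\lambda-\bar\lambda_l\|_{0,T_l}\|R_l\|_0+C\delta h\sum_l\bar\lambda_l|\mu_l|\le C\left(L^{1+2\nu}+\delta hL^{\nu-1}\right).$$

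Adding (17) gives the second bound in (9). $\square$

**Proof of Lemma 3.** Let $y_j\notin X_2$ be an interior node. Let $y^*$ be a nearest node of $X_2$, and let $\tau=\min\{h,h_2\}/2$. The function

$$\psi(y)=\left(1-\frac{(y-y_j)^2}{\tau^2}\right)_+^2\,\frac{y-y^*}{y_j-y^*}$$

equals one at $y_j$ and vanishes at all other points of $X_1\cup X_2$. It belongs to $W^{2,\infty}$, and $|\psi''|\le Cn^2/\langle j\alpha\rangle$. Integration by parts gives $\kappa_j=-\int g(v)\psi''$. The supports of these functions do not overlap, so (10) follows by summation.

For (11), we use the test function

$$\phi(y)=\sin^2(\pi ry)\cos(\pi my)=\tfrac12\cos(\pi my)-\tfrac14\cos(\pi(m+2r)y)-\tfrac14\cos(\pi(m-2r)y).$$

Since $ry_j=|bj\alpha-b'j|$, we have $|\phi(y_j)|\le|\sin(\pi bj\alpha)|\le\pi b\langle j\alpha\rangle$. Both $\phi$ and $\phi'$ vanish at the endpoints. By (10),

$$\Big|\int v^1\phi''\Big|=\Big|\sum_j\kappa_j\phi(y_j)\Big|\le Cbn^2\|g(v)\|_{L^1}.$$

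Next, let $e=u-v$. For an integer $l\ge1$, put $\gamma(x)=\int_0^1e^1(x,y)\cos(\pi ly)\,dy$. Then

$$\gamma(0)=0,\qquad\|\gamma'\|_{L^2}\le\|e\|_a,\qquad\|\gamma\|_{L^2}\le\|e\|_a/(\pi l).$$

Hence $\hat e(l)^2=2\int_0^1\gamma\gamma'\,dx\le\|e\|_a^2/l$. The three frequencies of $\phi$ lie in $[m/2,3m/2]$, so $|\int e^1\phi''|\le Cm^{3/2}\|e\|_a$. Since $\int u^1\phi''=-\pi^2m^2\hat u(m)/2$, we obtain (11). $\square$

## 5. Dependence on the mesh ratio

Let $d=\gcd(n_1,n_2)$ and $k_s=\lceil n^{(2s-3)/(2s+3)}\rceil$. For $0<\epsilon\le1$, consider the condition

$$\langle b\alpha\rangle\ge\epsilon/k_s\qquad\text{for }1\le b\le k_s.\tag{18}$$

For small $\epsilon$, it holds for most grids. Indeed, as $n_2$ runs through $(n,2n]$, the residue of $bn_2$ modulo $n$ takes each multiple of $\gcd(b,n)$ exactly $\gcd(b,n)$ times. Thus a given $b$ violates (18) for at most $b+2\epsilon n/k_s$ values of $n_2$. Altogether there are at most $4\sqrt n+2\epsilon n$ exceptional values.

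Consecutive Fibonacci numbers $3\le n_1<n_2$ satisfy (18) with $\epsilon=1/4$. Their ratio has partial quotients at most two, so $\langle b\alpha\rangle\ge1/(4b)$ for $1\le b<n_1$; cf. [14].

**Corollary 1.** *For all grids of Section 3,*

$$\max\{d,\,n^{4/(2s+1)}\}\le\omega\le C\max\{d,\,n^{6/(2s+3)}\}.\tag{19}$$

*The best worst-case energy error on $\mathcal U_s$ without penetration has the exact order $h^\theta$ given in Table 1. The constants depend also on the bound for $n/d$ in the first row, and on $\epsilon$ in the second. On $\mathcal U_2$, it is $O(h)$ along a family of grids if and only if $n/d$ is bounded.*

**Table 1.** Exact convergence orders $\theta$.

| Grids | $3/2<s\le5/2$ | $s=2$ |
|---|---|---|
| $n/d$ bounded | $\min\{1,\ s-1\}$ | $1$ |
| Condition (18) | $\min\{1,\ 6(s-1)/(2s+3)\}$ | $6/7$ |
| $n_2=n_1+1$ | $4(s-1)/(2s+1)$ | $4/5$ |

**Proof.** In (8), the number $r=\lvert bn_2-b'n_1\rvert$ is a positive multiple of $d$, and $r\ge n$ when $b=0$. This gives the lower bound in (19).

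For the upper bound, note that both $n/k_s$ and $(k_sn^2)^{2/(2s+1)}$ are comparable to $n^{6/(2s+3)}$. If $n/d>k_s$, a Dirichlet pair for $k_s$ has $0<r<n/k_s$. If $n/d\le k_s$, Bézout's identity provides a pair with $r=d$ and $0\le b<n/d$. This proves (19).

If $n/d$ is bounded, then $\omega\approx n$. If $n_2=n_1+1$, the pair $b=b'=1$ gives $\omega\approx n^{4/(2s+1)}$. Under (18), we have $d<n/k_s$, and every competing pair has either $r\ge\epsilon n/k_s$ or $b>k_s$. Hence $\omega\approx n^{6/(2s+3)}$. Theorem 1 now gives the table. The last assertion follows from (19) with $s=2$. $\square$

In the experiments of [1] with matching subdomain partitions and fixed $H_i/h_i$, the ratio $\alpha$ is fixed. Such families belong to the first row.

The proof of Theorem 1 also shows how much a first order method has to penetrate.

**Corollary 2.** *Let $s=2$, and let $B_I$ be any matrix for which $\|u-u_h\|_a\le Ah$ on $\mathcal U_2$. There is $c_A>0$, depending only on $A$ and $\rho$, such that $\omega\le c_An$ implies*

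$$\sup_{u\in\mathcal U_2}\int g(u_h)_-\ge c_An^{1/2}\omega^{-5/2}.$$

*For $n_2=n_1+1$ and large $n$, the right-hand side is of order $h^{3/2}$.*

**Proof.** Use (15) with $m=\lfloor\eta n\rfloor$, where $\eta\le1$ is so small that the error term is at most $1/(2m)$. The requirement $m\ge K\omega$ holds if $c_A$ is small enough. $\square$

The loads in these lower bounds depend on the grids. For the two-pass conditions, a single load is almost as bad on all grids at once.

**Theorem 2.** *Let $s=2$. There is $f\in L^2$ such that, on all grids of Section 3, the two-pass solution satisfies*

$$\|u-u_h\|_a\ge c\,\omega^{-1}(\log2\omega)^{-3}.$$

**Proof.** Let $u=u_0+\sum_{j\ge1}j^{-1}z_{2^j}$. The terms of the series are orthogonal in $H^2$. Hence $u$ is piecewise in $H^2$ and solves (1) for a load in $L^2$, with zero gap and $\lambda=1$. By (12), $\|g(u_h)\|_{L^1}\le C\omega^{-2}$.

For a constant $K\ge8$, let $j\ge1$ be the smallest integer with $m=2^j\ge K\omega j^2$. Then $m\le2K\omega j^2$ and $j\le C_K\log2\omega$. For the minimizing pair in (8), the frequencies $m\pm2r$ are not powers of two. Thus (11) gives

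$$\frac1{jm}\le C\left(\|u-u_h\|_a+\omega^{1/2}m^{-3/2}\right)\le C\|u-u_h\|_a+\frac{C}{\sqrt K}\,\frac1{jm}.$$

Choosing $K$ large completes the proof. $\square$

## 6. Smooth solutions

For $s=5/2$, Theorem 1 and (19) give the energy error $O(h)$ on all grids of Section 3. A loss remains visible on the interface, however, even for a piecewise analytic solution such as $u=u_0+x(2-x)\cos(\pi y)$.

**Theorem 3.** *Let $u$ solve (1), with $u^i\in C^3(\overline{\Omega^i})$, $g(u)=0$ and $\min\lambda>0$. Assume that its trace $w$ on $\Gamma_c$ is not affine, and that the grids satisfy (18) with $s=5/2$. Let $q$ be the trace of $u_h^1$ for the two-pass conditions. Then, for large $n$,*

$$ch^{3/4}\le\|(w-q)'\|_{L^1}\le Ch^{3/4},\qquad\|w-q\|_{L^1}\ge ch^{3/2},$$

*with constants depending on $u$, $\epsilon$ and $\rho$.*

For comparison, the interpolant $I_1w$ has errors $O(h)$ and $O(h^2)$ in these norms.

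**Proof.** We use the classical superconvergence estimate (cf. [15])

$$|a(u-I_hu,v)|\le Ch^2\|v\|_a\qquad\forall v\in V_h.\tag{20}$$

It follows from the Bramble–Hilbert lemma, because the contribution of each rectangle vanishes when $u$ is quadratic.

Let $k=k_{5/2}=\lceil n^{1/4}\rceil$. By (18), a Dirichlet pair for $\lceil k/\epsilon\rceil$ has $b>k$. Apply Lemma 2 with this pair, so that $L\approx h^{3/4}$. Lift $q^i-I_iw$ by Lemma 1, with $u=0$ there, and add $I_hu$. We obtain $v\in\mathcal K_h$ with

$$\|v-I_hu\|_a^2+\int\lambda g(v)\le Ch^{9/4}.$$

Expand both squares in (7) about $I_hu$. The terms $\|u-I_hu\|_a^2$ cancel, and (20) controls the mixed terms. Hence

$$\|u_h-I_hu\|_a^2+\int g(u_h)\le Ch^{9/4}.$$

By the trace theorem and (10), the error $e=w-q$ and the slope jumps $\kappa_j$ of $q$ satisfy

$$\|e\|_{1/2}\le Ch^{9/8},\qquad\sum_j\langle j\alpha\rangle|\kappa_j|\le C_0/k.\tag{21}$$

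Call $y_j$ an $A$-node if $\langle j\alpha\rangle\le A/k$. By (21), the sum of $|\kappa_j|$ over all other nodes is at most $C_0/A$. By (18), the points $j\alpha$ for $k+1$ consecutive indices are $\epsilon/k$-separated modulo one. Hence there are at most $N=\lceil C_Ah^{-3/4}\rceil$ $A$-nodes.

*Lower bounds.* Choose an interval $Y$ on which $|w''|\ge\gamma>0$, and fix $A$ with $C_0/A\le\gamma|Y|/8$. Divide $Y$ into $2N$ intervals of equal length $\tau\approx h^{3/4}$. Select $N$ of them with no $A$-node in their interior. Let $\phi$ be one arch of a squared sine of height one on each selected interval, and zero elsewhere. Then

$$\Big|\int w''\phi\Big|\ge\frac{\gamma|Y|}4,\qquad\Big|\int q\phi''\Big|=\Big|\sum_j\kappa_j\phi(y_j)\Big|\le\frac{\gamma|Y|}8.$$

Thus $|\int e\phi''|=|\int e'\phi'|\ge\gamma|Y|/8$. Since $|\phi'|\le C/\tau$ and $|\phi''|\le C/\tau^2$, both lower bounds follow.

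*Upper bound.* Take $A=\epsilon/3$. The $A$-nodes now include both endpoints and are more than $kh$ apart. We can therefore divide $(0,1)$ into open intervals $T$, with $kh\le|T|\le2kh$, that contain no $A$-node. The variations of $e'$ on these intervals have a bounded sum.

Let $\psi\ge0$ be a scaled smooth bump of unit mass in $T$. On $T$, the function $e'$ differs from $\int_Te'\psi=-\int_T(e-\bar e)\psi'$ by at most its variation. By (4) with exponent $1/2$,

$$\|e'\|_{L^1(T)}\le C|e|_{1/2,T}+|T|\operatorname{Var}_Te'.$$

Summing and using (21), we find that $\|e'\|_{L^1}\le C\big((kh)^{-1/2}h^{9/8}+kh\big)\le Ch^{3/4}$. $\square$

## 7. Unstructured meshes, higher order elements and elasticity

The last row of Table 1 is the worst case in a much wider setting. Let $\Omega^1,\Omega^2\subset\mathbb R^{D+1}$, $D=1,2$, be homogeneous linearly elastic Lipschitz polytopes with square integrable loads. They are in frictionless contact, with no initial gap, along a common flat convex face $\Gamma_c$. Each body is clamped on a boundary part of positive measure at a positive distance from $\Gamma_c$.

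With $\mathbf n$ the outer normal of $\Omega^1$, we set $w^i=u^i\cdot\mathbf n$ and $g(v)=(v^2-v^1)\cdot\mathbf n$ on $\Gamma_c$. The form $a$ is the elastic energy form and $\lambda$ is the normal pressure. Then (2), (3) and (7) remain valid. So do (4) and (5), on convex sets of diameter comparable to $L$ that contain a ball of radius $cL$.

**Theorem 4.** *Let $3/2<s\le5/2$, $p\ge1$ and*

$$\theta=\frac{(p+1)(s-1)}{s+p-1/2}.$$

*(i) Consider the elastic problem or problem (1). Use Lagrange elements of degree $p$ on two independent shape regular meshes with element diameters at most $h$. The meshes consist of simplices, or of rectangles in the plane, and resolve $\Gamma_c$ and the clamped parts. Let $u_h$ minimize $J$ over $\mathcal K\cap V_h$. Then*

$$\|u-u_h\|_a\le Ch^\theta\qquad\forall u\in\mathcal U_s,$$

*where $C$ depends only on $s$, $p$, the geometry, the materials and the shape regularity.*

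*(ii) For problem (1), with $Q_p$ elements on the grids of Section 3 and $n_2=n_1+1$, we have $\sup_{u\in\mathcal U_s}\|u-u_h\|_a\ge ch^\theta$ for large $n$, where $c=c(s,p,\rho)$.*

Thus no fixed degree restores first order accuracy for $s=2$, where $\theta=(2p+2)/(2p+3)$.

**Proof.** We may assume that $h$ is small. Let $L=h^{(p+1)/(\nu+p+1)}$. Then

$$h\le L,\qquad(h/L)^{p+1}=L^\nu,\qquad L^{s-1}=h^\theta.$$

(i) *A smooth ordered pair.* Let $\{t_j\}$ be a maximal $L/2$-separated subset of $\overline\Gamma_c$. Choose a smooth partition of unity $\varphi_j\ge0$ on $\overline\Gamma_c$, with $\varphi_j$ supported in the ball $B(t_j,L)$ and $|\nabla^l\varphi_j|\le CL^{-l}$ for $l\le p+1$. The convex sets $U_j=\Gamma_c\cap B(t_j,5L)$ have bounded overlap, and each contains a ball of radius $cL$.

Let $\pi_j^i$ be the affine function with the same mean value and mean gradient on $U_j$ as $w^i$. Put $\sigma_j=\sum_i|\nabla w^i|_{\nu,U_j}$, so that $\sum_j\sigma_j^2\le C$. By (4) and the embedding of $H^{1+\nu}$ into $L^\infty$,

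$$\|\nabla(w^i-\pi_j^i)\|_{0,U_j}\le CL^\nu\sigma_j,\qquad\|w^i-\pi_j^i\|_{L^\infty(U_j)}\le\varepsilon_j:=CL^{1+\nu-D/2}\sigma_j.\tag{22}$$

Write $g=g(u)$ and $c_j=\sup_{U_j}(\pi_j^1-\pi_j^2)_+$. Since $g\ge0$, we have $c_j\le2\varepsilon_j$. The affine function $\pi_j^2-\pi_j^1$ has a nonnegative mean, and its gradient is the mean of $\nabla g$. Hence also $c_j\le CL^{1-D}\|\nabla g\|_{L^1(U_j)}$. By (22) and Poincaré's inequality in $L^1$, the function $\eta_j=\pi_j^2-\pi_j^1+c_j-g$ satisfies

$$\|\eta_j\|_{0,U_j}\le CL^{1+\nu}\sigma_j,\qquad\|\eta_j\|_{L^1(U_j)}\le CL\|\nabla g\|_{L^1(U_j)}.$$

Define

$$P^1=\sum_j\varphi_j\pi_j^1,\qquad P^2=\sum_j\varphi_j(\pi_j^2+c_j).$$

Then $P^1\le P^2$ and $P^2-P^1-g=\sum_j\varphi_j\eta_j$. Let $\bar\lambda_j$ be the mean of $\lambda$ over $U_j$. Using $\lambda g=0$, (4) and (5), we obtain

$$\int\lambda(P^2-P^1)\le\sum_j\left(\|\lambda-\bar\lambda_j\|_{0,U_j}\|\eta_j\|_{0,U_j}+\bar\lambda_j\|\eta_j\|_{L^1(U_j)}\right)\le CL^{1+2\nu}.\tag{23}$$

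Let $\varepsilon_j^*$ be the sum of the $\varepsilon_k$ with $|t_k-t_j|\le4L$. Then $\sum_jL^D(\varepsilon_j^*)^2\le CL^{2+2\nu}$. For these $k$, the affine function $\pi_k^i-\pi_j^i$ is bounded by $\varepsilon_k+\varepsilon_j$ on $\Gamma_c\cap B(t_k,L)$. Consequently,

$$|\nabla^l(P^i-\pi_j^i)|\le CL^{-l}\varepsilon_j^*\quad\text{on }\Gamma_c\cap B(t_j,3L),\qquad0\le l\le p+1.\tag{24}$$

*Passage to the meshes.* Let $I_i$ be the Lagrange interpolant of degree $p$ on the $i$th trace mesh. By (24), on $\Gamma_c\cap B(t_j,2L)$,

$$|P^i-I_iP^i|\le C_1L^\nu\varepsilon_j^*,\qquad|\nabla(P^i-I_iP^i)|\le CL^{-1}\varepsilon_j^*.$$

Let $\tilde\varphi_j$ be the piecewise linear interpolant of $\varphi_j$ on the second trace mesh. These functions form a nonnegative partition of unity. Each is supported in $B(t_j,2L)$ and satisfies $|\nabla\tilde\varphi_j|\le C/L$. Set

$$R=2C_1L^\nu\sum_j\varepsilon_j^*\tilde\varphi_j,\qquad q^1=I_1P^1,\qquad q^2=I_2P^2+R.$$

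Then $R\ge\sum_i|P^i-I_iP^i|$, so that

$$0\le q^2-q^1\le P^2-P^1+2R.$$

Since $\|R\|_0\le CL^{1+2\nu}$, inequality (23) gives $\int\lambda(q^2-q^1)\le CL^{2s-2}$. Moreover, (22), (24) and the interpolation bounds give

$$\|q^i-w^i\|_0+L\|\nabla(q^i-w^i)\|_0\le CL^{1+\nu},$$

and therefore $\|q^i-w^i\|_{1/2}\le CL^{s-1}$.

We lift the $q^i$ as in Lemma 1, using $u^i+e^i\mathbf n$ in the elastic case. The normal traces are preserved because $\mathbf n$ is constant. The interior approximation error is $Ch^{\min\{p,s-1\}}\le Ch^\theta$, and (7) proves (i).

(ii) The case $p=1$ is contained in Corollary 1. For $p\ge2$, we have $u_0\in\mathcal K\cap V_h$. Let $u=u_0+z_m$ with $m=\lceil K/L\rceil$, and let $w$ and $q$ be the traces of $u^1$ and $u_h^1$. By (7), $\|g(u_h)\|_{L^1}\le Cm^{2-2s}$.

A node $y_j\in[1/4,3/4]$ has distance at least $h_2/4$ from $X_2$, so the trace of $u_h^2$ is a single polynomial on $T_j=(y_j-h_2/4,\,y_j+h_2/4)$. By scaling, the jump of $q^{(l)}$ at $y_j$ is at most $Ch^{-l-1}\|g(u_h)\|_{L^1(T_j)}$.

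Fix a nonzero function $0\le\zeta\in C_0^\infty(1/4,3/4)$ and let

$$\phi=\zeta(y)\cos\big(\pi my+(p+1)\pi/2\big).$$

For fixed $K$ and large $n$, we have $m\le n$. Integration by parts gives

$$\Big|\int w\phi^{(p+1)}\Big|\ge cm^{p+3/2-s},\qquad\Big|\int q\phi^{(p+1)}\Big|\le Ch^{-p-1}m^{2-2s}.$$

For $e=w-q$, the integral $\int e\phi^{(p+1)}$ is bounded both by $Cm^{p+1}\|e\|_0$ and by $Cm^p\|e\|_1$, and these bounds hold for every $e\in H^1(\Gamma_c)$. By interpolation and the trace theorem, it is at most $Cm^{p+1/2}\|u-u_h\|_a$. Combining the three estimates,

$$m^{1-s}\le C(mL)^{-(s+p-1/2)}m^{1-s}+C\|u-u_h\|_a.$$

For large $K$, the first term on the right is absorbed. Hence $\|u-u_h\|_a\ge cL^{s-1}=ch^\theta$. $\square$
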